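\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Robust-PhaseLift Recovery\\ with Sparse Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $x_0\in\R^n$ from Gaussian intensity measurements that
carry both dense noise and outliers of arbitrary size. Huang, Li and Xu proved
that Robust-PhaseLift succeeds with $\mathcal O(n)$ measurements when the
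outliers have a fixed support, random signs and density below
$s^*\approx0.1185$. We give a short elementary proof. The nuclear norm of the
error is its inner product with a reflection, and every reflection is
approximated by a cosine-weighted sum of the measurement matrices. The only
probabilistic step is one application of the scalar Bernstein inequality on a
net. The proof covers every fixed sign pattern that raises fewer than half of
the measurements and lowers fewer than half. We also show that the support
cannot be left to an adaptive adversary: for $n\ge21$, recovery then fails at
density $0.115$.
\end{abstract}

\section{Introduction}

In real phase retrieval one observes the intensities $\langle a_i,x_0\rangle^2$,
$i=1,\dots,m$, and wishes to find $x_0\in\R^n$ up to sign. We take
$a_1,\dots,a_m$ to be independent standard Gaussian vectors. PhaseLift
\cite{CSV} treats the intensities as linear measurements of $X_0=x_0x_0^\tp$,
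through the map and its adjoint
\[
\cA(X)=(a_i^\tp Xa_i)_{i=1}^m,\qquad \cA^*(y)=\sum_{i=1}^m y_i\,a_ia_i^\tp .
\]
With dense noise $\omega$ and a vector of outliers $z$, the data are
\begin{equation}\label{model}
b=\cA(X_0)+\omega+z,\qquad \|z\|_0=sm,
\end{equation}
and the Robust-PhaseLift program is
\begin{equation}\label{P}
\text{minimize}\quad\|\cA(X)-b\|_1\qquad\text{subject to}\quad X\succeq0 .
\end{equation}

Cand\`es and Li \cite{CL} proved that \eqref{P} is stable with $\mathcal O(n)$
measurements when $z=0$. Hand \cite{Hand} allowed a small constant fraction of
outliers, and Li, Sun and Chi \cite{LSC} treated low-rank matrices and outliers
with random signs. Huang, Li and Xu \cite{HLX} reached the explicit fraction
$s^*\approx0.1185$ for a fixed support and random signs. These proofs split the
error along the tangent space at $X_0$ and need both isometry estimates and a
dual certificate. In \cite{HLX} the lower isometry estimate is the robust
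outlier bound condition, which rests on the quantiles of a product of two
correlated Gaussians.

A second approach starts from the fact that the error has at most one negative
eigenvalue. For $z=0$, Krahmer and St\"oger \cite{KS} divide the possible errors
into two cones, and treat one by an isometry estimate and the other by the
small-ball method. The closest result to ours is that of Sun and Xu
\cite[Theorem 1.3]{SX}. It allows any fixed outlier vector with $s<1/2$, so it
already goes beyond $s^*$. It also covers higher rank and complex measurements,
which we do not consider, and has better constants than ours. The tools of that
paper are a uniform deviation inequality for the empirical process
$H\mapsto\frac1m\sum_i|a_i^\tp Ha_i|$ and lower bounds for its mean.

Our proof needs no tangent space, isometry estimate, small-ball bound or
empirical process indexed by matrices. If a symmetric matrix $H$ has exactly one
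negative eigenvalue, with unit eigenvector $u$, then
\[
\|H\|_*=\langle I-2uu^\tp,H\rangle
\qquad\text{and}\qquad
I-2uu^\tp=e\cdot\E\bigl[\cos(\sqrt2\,\langle a,u\rangle)\,aa^\tp\bigr],
\]
where $a$ is a standard Gaussian vector. Replacing the expectation by a sample
mean bounds $\|H\|_*$ by a linear combination of the measurements of $H$ with
bounded weights. Optimality in \eqref{P} bounds that combination by the noise.
The eigenvalue count is taken from \cite[Lemma 2]{KS}. Certificates with bounded
weights, made uniform by a net, come from \cite{CL}, and their use as
subgradients in the presence of outliers comes from \cite{Hand,LSC}. What we add
is a certificate attached to the negative eigenvector of the error instead of the
signal. It controls the whole error at once.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius
and nuclear norms, and $\langle X,Y\rangle=\Tr(XY^\tp)$. The closed Euclidean unit
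ball of $\R^n$ is $B$, and $R_u=I-2uu^\tp$ for $u\in B$. The letter $g$ denotes a
standard Gaussian variable. We put $t_+=\max(t,0)$ and $\sgn(0)=0$.

Section \ref{sec:main} states the results. Section \ref{sec:cert} builds the
certificates, and Section \ref{sec:proof} deduces recovery from them. Section
\ref{sec:counter}, on adaptive outliers, is not needed for recovery. Appendix
\ref{sec:app} proves the form of Bernstein's inequality that we use.

\section{Main Results}\label{sec:main}

A \emph{sign pattern} is a vector $\sigma\in\{-1,0,1\}^m$. Let $\cS$ be its
support, let $s_+$ and $s_-$ be the fractions of its entries equal to $1$ and to
$-1$, and put $s=s_++s_-$. Its \emph{margin} is
\begin{equation}\label{kappa}
\kappa=1-s-|s_+-s_-|=1-2\max(s_+,s_-)\ \ge\ 1-2s .
\end{equation}

\begin{theorem}\label{thm:1}
There are absolute constants $C,c>0$ with the following property. Fix a sign
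pattern $\sigma$ with margin $\kappa>0$, and let $m\ge C\kappa^{-2}n$. With
probability at least $1-2e^{-c\kappa^2m}$, simultaneously for all $x_0\in\R^n$,
all $\omega\in\R^m$ and all $z$ with $\sgn(z)=\sigma$, the program \eqref{P} has a
solution, and every solution $\widehat X$ satisfies
\[
\|\widehat X-x_0x_0^\tp\|_*\le\frac{4e}{\kappa}\,\frac{\|\omega\|_1}{m}.
\]
\end{theorem}

The signal, the noise and the sizes of the outliers may thus all depend on the
vectors $a_i$.

To state the theorem of \cite{HLX}, we recall their constant. Let $Z_\rho$ be the
product of two jointly Gaussian standard variables with correlation $\rho$, and
define $q_\rho(t)$ by $\PP(|Z_\rho|>q_\rho(t))=t$. Then $s^*$ is the least number
such that
\begin{equation}\label{sstar}
\int_0^{s^*}q_\rho(t)\,dt=\tfrac12\,\E|Z_\rho|\qquad\text{for some }\rho\in[0,1].
\end{equation}
The value $s^*\approx0.1185$ is computed in \cite{HLX}. For recovery we need only
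$s^*\le1/2$, which holds because $q_\rho$ is decreasing and has integral
$\E|Z_\rho|$ over $(0,1)$.

\begin{theorem}[{\cite[Theorems 1 and 2]{HLX}}]\label{thm:2}
Let $\gamma>0$, $s<s^*-2\gamma$ and $m\ge C[\gamma^{-2}\ln\gamma^{-1}]n$. Suppose
that $z$ has a fixed support of size $sm$, on which its signs are Rademacher
variables independent of the $a_i$. With probability at least
$1-2e^{-c\gamma^2m}$, for all $x_0$, all $\omega$ and all sizes of the outliers,
every solution of \eqref{P} satisfies
\begin{equation}\label{matrix}
\|\widehat X-x_0x_0^\tp\|_F\le\eta:=\frac e\gamma\,\frac{\|\omega\|_1}{m}.
\end{equation}
In particular, $\widehat X=x_0x_0^\tp$ when $\omega=0$. Moreover, let $\lambda_1$
be the largest eigenvalue of $\widehat X$ and $u_1$ a unit eigenvector for it.
Then $\hat x=\sqrt{(\lambda_1-\theta)_+}\,u_1$ satisfies
\begin{equation}\label{vector}
\min_\pm\|\hat x\pm x_0\|_2\le\frac{4e}{\gamma}
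\min\Bigl(\|x_0\|_2,\ \frac{\|\omega\|_1}{m\|x_0\|_2}\Bigr)
\end{equation}
for $\theta=\eta$, and also for $\theta=0$ whenever $\|\omega\|_1\le m\|x_0\|_2^2$.
(The right side is read as $0$ if $x_0=0$.)
\end{theorem}

\begin{remark}
The scaling of the eigenvector is not specified in \cite{HLX}. When the noise
dominates the signal, \eqref{vector} requires some knowledge of the noise level.
Indeed, the signal and noise pairs $(x_0,0)$ and $(\tau x_0,(1-\tau^2)\cA(X_0))$
give the same data. The first forces $\hat x=\pm x_0$, which violates
\eqref{vector} for the second when $x_0\ne0$ and $\tau>0$ is small.
\end{remark}

\begin{remark}
With Rademacher signs, every density $s<1$ is admissible. By Lemma
\ref{lem:bern}, $\kappa\ge(1-s)/2$ except with probability
$2e^{-(1-s)^2m/1024}$, so Theorem \ref{thm:1} applies once
$m\ge4C(1-s)^{-2}n$. Random signs have a similar effect in robust principal
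component analysis \cite{GWLCM}.
\end{remark}

The last theorem concerns outliers that are placed after the $a_i$ have been seen.

\begin{theorem}\label{thm:3}
Fix $x_0\ne0$, and let $\omega=0$ and $sm\in\{1,\dots,m\}$. There is a vector $z$,
depending on the $a_i$, such that $\|z\|_0=sm$ and $x_0x_0^\tp$ does not solve
\eqref{P},
\begin{itemize}
\item[(a)] with probability at least $1-4e^{-c'\gamma^2m}$, if $n\ge2$,
$\gamma>0$ and $s>s^*+2\gamma$;
\item[(b)] with probability at least $1-4e^{-c'm}$, if $n\ge21$ and $s\ge0.115$.
\end{itemize}
Here $c'>0$ is an absolute constant.
\end{theorem}

Part (a) is \cite[Theorem 3]{HLX}. Since $0.115<s^*$, part (b) shows that Theorem
\ref{thm:2} does not extend to fully adaptive outliers. For such outliers it
answers the conjecture in \cite[Section 2]{HLX} in the negative.

\section{Dual Certificates}\label{sec:cert}

\begin{lemma}\label{lem:cert}
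Under the hypotheses of Theorem \ref{thm:1}, the following holds with probability
at least $1-2e^{-c\kappa^2m}$. For every $u\in B$ there is $y\in[-1,1]^m$ such that
\begin{equation}\label{cert}
y_i=-\sigma_i\quad(i\in\cS)
\qquad\text{and}\qquad
\Bigl\|\frac{e}{\kappa m}\,\cA^*(y)-R_u\Bigr\|\le\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Differentiating $\E\cos\langle a,\zeta\rangle=e^{-\|\zeta\|_2^2/2}$ twice in
$\zeta\in\R^n$ gives
$\E[\cos\langle a,\zeta\rangle\,aa^\tp]=e^{-\|\zeta\|_2^2/2}(I-\zeta\zeta^\tp)$.
Hence, for $v\in B$, the function
\[
\psi_v(a)=e^{\|v\|_2^2-1}\cos\bigl(\sqrt2\,\langle a,v\rangle\bigr)
\]
satisfies $|\psi_v|\le1$ and $\E[\psi_v(a)\,aa^\tp]=e^{-1}R_v$. Define
\[
y_i(v)=\begin{cases}
-\sigma_i,& i\in\cS,\\[3pt]
\dfrac{s_+-s_-+\kappa\,\psi_v(a_i)}{1-s},& i\notin\cS,
\end{cases}
\qquad\qquad
Y_v=\frac{e}{\kappa m}\,\cA^*(y(v)).
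\]
Then $|y_i(v)|\le1$ by \eqref{kappa}. The indices in $\cS$ contribute
$-m(s_+-s_-)I$ to $\E\cA^*(y(v))$, and the other $(1-s)m$ indices contribute
$m(s_+-s_-)I+\kappa me^{-1}R_v$. Therefore $\E Y_v=R_v$.

\textbf{Step 2: Concentration.}
Let $\cN\subset B$ be a maximal $\frac1{16}$-separated set. It is a
$\frac1{16}$-net of $B$, and $|\cN|\le33^n$ by comparison of volumes. Fix
$v,w\in\cN$. The variables $\xi_i=y_i(v)\langle a_i,w\rangle^2$ are independent,
and $\E e^{|\xi_i|/4}\le\E e^{g^2/4}=\sqrt2$. Bernstein's inequality (Lemma
\ref{lem:bern}) with $t=\kappa/(8e)$ gives
\begin{equation}\label{net}
|w^\tp(Y_v-R_v)w|=\frac{e}{\kappa m}\Bigl|\sum_{i=1}^m(\xi_i-\E\xi_i)\Bigr|\le\frac18
\end{equation}
except with probability $2e^{-2c\kappa^2m}$, where $2c=(128e)^{-2}$. Put
$C=2c^{-1}\ln33$, so that $33^{2n}\le e^{c\kappa^2m}$. By a union bound,
\eqref{net} holds for all $v,w\in\cN$ with probability at least
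$1-2e^{-c\kappa^2m}$.

\textbf{Step 3: Approximation.}
If $x\in B$ and $w$ is a nearest point of $\cN$, then
\[
\|xx^\tp-ww^\tp\|_*\le\|(x-w)x^\tp\|_*+\|w(x-w)^\tp\|_*\le\tfrac18 .
\]
So \eqref{net} gives $|x^\tp(Y_v-R_v)x|\le\frac18+\frac18\|Y_v-R_v\|$ for all
$x\in B$, and hence $\|Y_v-R_v\|\le\frac17$ for all $v\in\cN$. Given $u\in B$, let
$v$ be a nearest point of $\cN$. The same display gives $\|R_v-R_u\|\le\frac14$,
so $y=y(v)$ satisfies \eqref{cert}.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:1}}

We work on the event of Lemma \ref{lem:cert}, which does not involve $x_0$,
$\omega$ or the sizes of the outliers. Let $X\succeq0$ satisfy
$\|\cA(X)-b\|_1\le\|\cA(X_0)-b\|_1$, and put $H=X-X_0$.

The quadratic form of $H$ is nonnegative on $x_0^\perp$, so $H$ has at most one
negative eigenvalue, counted with multiplicity. Let $u$ be a unit eigenvector for
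that eigenvalue, or $u=0$ if there is none. In both cases
$\langle R_u,H\rangle=\Tr H-2u^\tp Hu=\|H\|_*$. Take $y$ as in \eqref{cert}. By
the duality of the operator and nuclear norms,
\begin{equation}\label{lower}
\frac{e}{\kappa m}\langle y,\cA(H)\rangle
\ge\langle R_u,H\rangle-\frac12\|H\|_*=\frac12\|H\|_* .
\end{equation}
On the other hand, $\|y\|_\infty\le1$ and $\langle y,z\rangle=-\|z\|_1$, so
\begin{align*}
\langle y,\cA(H)\rangle
&=\langle y,\cA(X)-b\rangle+\langle y,z\rangle+\langle y,\omega\rangle\\
&\le\|z+\omega\|_1-\|z\|_1+\|\omega\|_1\ \le\ 2\|\omega\|_1 .
\end{align*}
With \eqref{lower}, this gives $\|H\|_*\le4e\|\omega\|_1/(\kappa m)$. The set of
matrices $X$ under consideration is therefore bounded. It is also closed and
contains $X_0$, so the minimum in \eqref{P} is attained, and every minimizer
obeys the bound. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Condition on the signs. Since $s<\frac12-2\gamma$, every sign pattern on the
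given support has $\kappa>4\gamma$ by \eqref{kappa}. Also $\gamma<\frac14$, so
$\ln\gamma^{-1}>1$. Theorem \ref{thm:1} therefore applies, and
$\|\cdot\|_F\le\|\cdot\|_*$ gives \eqref{matrix} with the stated probability.

The passage to a vector is a routine perturbation argument; compare \cite{CSV}.
Let $\theta\in\{0,\eta\}$. By \eqref{matrix} and Weyl's inequality,
$\lambda_1\le\|x_0\|_2^2+\eta$, and the other eigenvalues of $\widehat X$ lie in
$[0,\eta]$. Hence $\|\widehat X-\hat x\hat x^\tp\|\le\eta$, and
$M=\hat x\hat x^\tp-x_0x_0^\tp$ has $\|M\|\le2\eta$. Choose the sign of $\hat x$
so that $\langle\hat x,x_0\rangle\ge0$, and put $d=\hat x-x_0$ and
$p=\hat x+x_0$. Then $M=\frac12(dp^\tp+pd^\tp)$, so
\[
\tfrac12\|d\|_2^2\|p\|_2^2\le d^\tp Mp\le2\eta\,\|d\|_2\|p\|_2 .
\]
As $\|p\|_2\ge\|x_0\|_2$, we get $\|d\|_2\|x_0\|_2\le4\eta$. This is the bound by
the second term in \eqref{vector}, which is the smaller term when
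$\|\omega\|_1\le m\|x_0\|_2^2$. If $\theta=\eta$, then also
$\|\hat x\|_2\le\|x_0\|_2$, so $\|d\|_2\le2\|x_0\|_2$. This gives the bound by the
first term. \qed

\section{Counterexample}\label{sec:counter}

As in \cite{DMT,HLX}, the adversary replaces some measurements by those of a
competitor $X_1$. The gain in part (b) comes from a competitor of high rank. By
scaling, we assume $\|x_0\|_2=1$.

\begin{lemma}\label{lem:decoy}
Let $X_1\succeq0$ satisfy $X_1x_0=0$ and $\Tr X_1\le1$, and put
$Q(a)=a^\tp(X_0-X_1)a$. Suppose that a Borel set $D\subset\R^n$ and a number
$0<\delta\le1$ satisfy
\[
\PP(a\in D)\le s-\delta,\qquad 2\,\E[\,|Q|\one_D]-\E|Q|\ge\delta .
\]
Then a vector $z$ as in Theorem \ref{thm:3} exists with probability at least
$1-4e^{-\delta^2m/256}$.
\end{lemma}

\begin{proof}
The variables $a^\tp X_0a$ and $a^\tp X_1a$ are independent. Diagonalizing $X_1$
and using Jensen's inequality, we get $\E e^{|Q|/4}\le(\sqrt2)^{1+\Tr X_1}\le2$.
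Apply Lemma \ref{lem:bern} to $\one_D(a_i)$ and to $|Q(a_i)|(2\one_D(a_i)-1)$.
With the stated probability, the set $\{i:a_i\in D\}$ has at most $sm$ elements
and carries more than half of $\sum_i|Q(a_i)|$. Enlarge it to a set $\cS$ of size
$sm$. Put $z_i=-Q(a_i)$ on $\cS$, which is almost surely nonzero, and $z_i=0$
elsewhere. Then
\[
\|\cA(X_1)-b\|_1=\sum_{i\notin\cS}|Q(a_i)|<\sum_{i\in\cS}|Q(a_i)|
=\|\cA(X_0)-b\|_1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(a) Take $\rho$ as in \eqref{sstar}, a unit vector $w\perp x_0$, and
$X_1=\frac{1-\rho}{1+\rho}ww^\tp$. Factoring the difference of two squares shows
that $Q$ has the law of $\frac2{1+\rho}Z_\rho$. Let $D$ be the set of probability
$s^*+\gamma$ on which $|Q|$ is largest. Since
$s^*+\gamma\le(1+s^*)/2\le3/4$, equation \eqref{sstar} gives
\[
2\,\E[\,|Q|\one_D]-\E|Q|=\frac4{1+\rho}\int_{s^*}^{s^*+\gamma}q_\rho(t)\,dt
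\ge2\gamma\,q_\rho(3/4).
\]
Lemma \ref{lem:decoy} applies with $\delta=\gamma\min(1,2q_\rho(3/4))$.

(b) Take $X_1=\frac1{4(n-1)}(I-x_0x_0^\tp)$. Then $Q=g^2-V/4$, where
$g=\langle a,x_0\rangle$ and $V\sim\chi^2_{n-1}/(n-1)$ are independent. We have
$\E V=1$ and $\E V^2=1+\frac2{n-1}\le1.1$, so $\E V^{3/2}\le\sqrt{1.1}$ by the
Cauchy--Schwarz inequality. The density of $g$ is at most $1/\sqrt{2\pi}$, so
$\E(t-g^2)_+\le4t^{3/2}/(3\sqrt{2\pi})$ for $t\ge0$. Thus
\[
\E|Q|=\frac34+2\,\E(V/4-g^2)_+\le\frac34+\frac{\sqrt{1.1}}{3\sqrt{2\pi}}<0.890 .
\]
Let $D=\{g^2>5/2\}$, which has probability $0.1138\ldots<0.114$. Integration by
parts gives
\[
\E[\,|Q|\one_D]\ge\E[Q\one_D]=\sqrt{5/\pi}\,e^{-5/4}+\tfrac34\,\PP(a\in D)>0.446 .
\]
Lemma \ref{lem:decoy} applies with $\delta=0.001$.
\end{proof}

\appendix
\section{Auxiliary Lemma}\label{sec:app}

The following is a standard form of Bernstein's inequality; see
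\cite[Section 2.8]{V}.

\begin{lemma}\label{lem:bern}
Let $\xi_1,\dots,\xi_m$ be independent, with $\E e^{|\xi_i|/4}\le2$. For $0<t\le1$,
\[
\PP\Bigl(\Bigl|\sum_{i=1}^m(\xi_i-\E\xi_i)\Bigr|\ge tm\Bigr)\le2e^{-t^2m/256}.
\]
\end{lemma}

\begin{proof}
For real $x$ we have $e^x\le1+x+\frac12x^2e^{|x|}$ and $x^2\le64e^{|x|/8}$. Hence,
for $|\lambda|\le\frac18$,
\[
\E e^{\lambda\xi_i}\le1+\lambda\E\xi_i+64\lambda^2
\le e^{\lambda\E\xi_i+64\lambda^2}.
\]
Multiply over $i$ and apply Markov's inequality with $\lambda=\pm t/128$.
\end{proof}

\end{document}
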